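# Multiscale Robust Regression with Arbitrary Unknown Variances: Oracle Rates for Spherical Noise in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** We study regression with $N$ responses in $\mathbb R^D$, $D\ge3$, and independent spherically symmetric noise whose unknown scale may change arbitrarily between observations. The design is arbitrary, and the coordinates of the regression function lie in a known Hilbert ball. A top-down strip algorithm returns, in polynomial time, valid error bars for all bounded linear functionals. It needs no moment assumptions and tolerates a prescribed number of independent outliers.

Suppose also that the noise is Gaussian, there are no outliers, and $D$ and the signal-to-noise ratio have known polynomial bounds in $N$. Then, for every quadratic loss built from finitely many functionals, the output attains within an absolute constant the minimax risk of an oracle that knows all variances but is denied $O(\log^3N)$ observations per degree of freedom. None is denied if the oracle's leverages are below $c/\log^3N$. The main tool is a divergence-free matrix weight, which discounts large residuals without biasing the estimating equation.

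**Keywords:** Robust regression, Heteroscedasticity, Multiscale analysis, Oracle inequality, Leverage

## 1. Introduction

The Multiscale Strip Construction, or MSC (Lerman et al., 2007), fits a curve by repeated least squares inside shrinking cylinders. Lerman, McQuown and Mishra (n.d.) extended it to responses in $\mathbb R^D$ with conditional covariance $S(x)^2I$, and bounded its residuals by the scales at which it stops. They asked how small those scales can become, given the obstruction of large local variances. They reported partial progress by Jones and Lerman when the curve is zero and $S$ is an $A_p$ weight. They also asked for versions with higher smoothness and several covariates.

The natural benchmark is an oracle that knows $S$ and weights each observation by $S(x_i)^{-2}$. We show that for $D\ge3$ a redesigned strip construction reaches this benchmark up to an absolute constant, apart from observations of high leverage (Theorem 3.2). No regularity of $S$ or of the design is needed. The constant depends neither on the function space nor on its dimension, so one theorem covers smoothing splines, kernel regression and linear models with many covariates. We make no claims about the original MSC.

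Classical adaptation to heteroscedasticity estimates a variance function by smoothing (Carroll, 1982; Robinson, 1987), or uses replicates in asymptotics with finitely many parameters of interest (Neyman and Scott, 1948; Carroll and Cline, 1988). Robust nonparametric methods allow unequal variances (Chichignoud and Lederer, 2014; Baraud and Maillard, 2025), but do not aim at the inverse-variance oracle.

Finite-sample comparisons with that oracle concern mainly a *constant* regression function. Chierichetti et al. (2014) match it, less its best observation, when $D\gtrsim\log N$, and show that a polynomial loss can occur when $D=1$. Compton and Valiant (2024) reach the same benchmark for $D=2$ up to logarithmic factors. For scalar responses see also Han et al. (2026) and, for linear models, Pensia et al. (2022) and Compton and Schramm (2026). Maleki et al. (2026, Section 3.4.3) list high-dimensional regression with an unknown variance profile among current challenges. We know of no earlier constant-factor comparison that is uniform over designs, variance profiles and model dimensions.

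The difficulty is that weights computed from residuals pull the new fit towards the old one. Diakonikolas et al. (2025) meet this bias already for a constant function. In a large model it can accumulate over many directions. We remove it by using positive *matrix* weights with zero divergence.

The underlying identity is of the type introduced by Stein (1981), and such matrix fields were studied in another context by Serre (2018). For large residuals $r$ our score resembles $r/|r|^2$, as does that of Neyman and Scott, which also needs three replicates. We further borrow leverage capping (Krasker and Welsch, 1982; Cohen et al., 2015), separate data at each level (Auer, 2002), and iterate averaging (Polyak and Juditsky, 1992).

Section 2 describes the method and Section 3 states its properties. Section 4 works out examples, and Section 5 discusses what remains open. Proofs are in the appendices.

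## 2. Description of the Method

Let $H$ be a real Hilbert space and let $\phi_1,\dots,\phi_N\in H$ be known nonzero vectors. Typically $H$ has a reproducing kernel and $\langle g,\phi_i\rangle=g(x_i)$. For $g=(g_1,\dots,g_D)\in H^D$ and $v\in H$, write $g(v)=(\langle g_d,v\rangle)_{d\le D}$. The Euclidean norm is $|\cdot|$. We observe

$$y_i=f(\phi_i)+\xi_i\in\mathbb R^D,\quad 1\le i\le N,\qquad D\ge3,\qquad \max_d\|f_d\|\le1. \tag{1}$$

The $\xi_i$ are independent. They are spherically symmetric outside an unknown, nonrandom set $\mathcal O$ of at most $k$ outliers, where their laws are arbitrary.

The parameters of the algorithm are $k$, a number of levels $\ell_0\ge1$, and a failure probability $\alpha\in(0,1/2]$. Let $m$ be the least even integer above $C_0\log(ND\ell_0/\alpha)$, and put

$$\kappa=k+1,\qquad \lambda=C_1m,\qquad \Lambda=100\,\lambda\sqrt{\ell_0},\qquad \eta=1/300 .$$

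Here $C_1$, and after it $C_0$, are sufficiently large absolute constants. The letter $C$ denotes absolute constants that may vary.

For a self-adjoint operator $A\succeq I$ on $H$, set $\|g\|_A=\langle g,Ag\rangle^{1/2}$ and

$$s_A(v)=\langle v,A^{-1}v\rangle^{1/2}=\sup\{\langle g,v\rangle:\|g\|_A\le1\}.$$

We often use the inequality $vv^*\preceq s_A(v)^2A$.

The algorithm covers the $D$ coordinates by $\lceil D/3\rceil$ possibly overlapping triples and treats each triple separately. Marginals of spherically symmetric laws are spherically symmetric, so we describe the case $D=3$. Operators on $H$ act coordinatewise on $H^3$, and $\phi\otimes z=(z_1\phi,z_2\phi,z_3\phi)$.

### 2.1. Divergence-free weights

For a radius $R>0$ define

$$\omega_R(\rho)=\frac1{(\rho+R)(\rho+\kappa R)},\qquad \tau_R(\rho)=\frac12\left(\frac R{\rho+R}+\frac{\kappa R}{\rho+\kappa R}\right).$$

A residual $r=\rho u$, with $\rho\ge0$ and $|u|=1$, receives the matrix weight

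$$a_R(r)=\omega_R(\rho)\left[uu^T+\tau_R(\rho)(I-uu^T)\right]. \tag{2}$$

It replaces the indicator of a cylinder of radius $R$. Its key property (Lemma A.1) is that $\mathbb E\,a_R(\xi-\delta)\xi=0$ for spherically symmetric $\xi$, even though the center is misplaced by $\delta$.

### 2.2. Formation of levels and batches

Independently of everything else, each index receives a random level $j\in\{1,\dots,\ell_0+1\}$. The probabilities are $p_j=1/(2\ell_0)$ for $j\le\ell_0$ and $p_{\ell_0+1}=1/2$. Each index also receives an independent uniform batch number $l\in\{0,\dots,m\}$. Let $I_{j,l}$ be the set of indices with labels $(j,l)$.

The initial fit is $g=0$, and the initial radii are $R_i=\lambda\|\phi_i\|$.

### 2.3. Computation at a single level

For $j=1,\dots,\ell_0+1$ the algorithm takes four steps.

1. For each $i$ of level $j$, compute $r_i=y_i-g(\phi_i)$ and $a_i=a_{R_i}(r_i)$. These stay fixed throughout the level.
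2. Form
$$P^{(j)}=I+m\sum_{i\in I_{j,0}}\omega_{R_i}(|r_i|)\,\phi_i\phi_i^*.$$
3. Starting from $g^0=g$, compute for $l=1,\dots,m$
$$g^l=g^{l-1}+\eta\,(P^{(j)})^{-1}\Big[m\sum_{i\in I_{j,l}}\phi_i\otimes a_i\big(y_i-g^{l-1}(\phi_i)\big)-g^{l-1}\Big]. \tag{3}$$
4. Replace $g$ by $\frac2m\sum_{l>m/2}g^l$. For every $i\le N$, replace $R_i$ by $\min\{R_i,\lambda s_{P^{(j)}}(\phi_i)\}$.

### 2.4. Output

Each coordinate $d$ is read from a fixed triple containing it. The output is that coordinate of the last fit, denoted $\hat f_d$, and the last operator, denoted $P_d$. The number $s_{P_d}(v)$ serves as a standard error for $\langle\hat f_d,v\rangle$.

## 3. Properties of the Method

### Validity and width of the strip

For $i\notin\mathcal O$, let $\sigma_i\ge0$ be any number such that three coordinates of $\xi_i$ form a vector of length at most $2\sigma_i$ with probability at least $1/2$. If $\xi_i\sim N(0,S_i^2I)$, we may take $\sigma_i=S_i$. For $i\in\mathcal O$, any $\sigma_i\ge0$ will do.

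Given weights $w_i\ge0$, let $A(w)=I+\sum_iw_i\phi_i\phi_i^*$ and $s_i=s_{A(w)}(\phi_i)$. We call $w$ *admissible* if

$$w_i\le\frac1{(\sigma_i+\Lambda s_i)(\sigma_i+\kappa\Lambda s_i)}\quad\text{for all }i,\qquad A(w)\preceq4^{\ell_0}I. \tag{4}$$

These are inverse-variance weights with a cap on the influence of each observation.

**THEOREM 3.1.** *Assume model (1).*

*(a) There is an event $\mathcal E$ of probability at least $1-\alpha$ such that for all $d$, all $t\ge1$ and all $v\in H$, possibly depending on $P_d$,*

$$\mathbb P\Big(\mathcal E\cap\big\{|\langle\hat f_d-f_d,v\rangle|>C(\sqrt t+t/m)\,s_{P_d}(v)\big\}\ \Big|\ P_d\Big)\le2e^{-t}. \tag{5}$$

*(b) For each admissible $w$, with probability at least $1-2\alpha$,*

$$P_d\succeq A(w)/2048\quad\text{for all }d. \tag{6}$$

Part (a) says that the computed error bars are valid whatever the noise scales are. Part (b) says that they are, up to a constant, as narrow as those of any admissible weighting, for all functionals at once.

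### Comparison with known variances

Now let $S_1,\dots,S_N>0$, and let $\xi_i\sim N(0,S_i^2I)$ for $i\notin\mathcal O$. The oracle's precision operator, leverages and degrees of freedom are

$$A_S=I+\sum_iS_i^{-2}\phi_i\phi_i^*,\qquad \mathrm{lev}_i=S_i^{-2}s_{A_S}(\phi_i)^2,\qquad \mathrm{df}=\sum_i\mathrm{lev}_i .$$

Fix a nonempty subset $F$ of the unit ball of $H$, and finitely many vectors $v_1,\dots,v_n\in H$. We wish to estimate $\theta(g)=(\langle g,v_\nu\rangle)_{\nu\le n}$ under squared Euclidean loss. This covers pointwise error and mean squared error over any grid.

Consider an oracle that knows $S$ and sees uncontaminated independent observations $N(\langle g,\phi_i\rangle,S_i^2)$ for all $i$ outside a set $J$. Let $\mathcal R(J)$ be its minimax risk over $g\in F$, and let $\mathcal R_{\rm lin}(J)$ be its minimax risk among linear estimators.

**THEOREM 3.2.** *In this Gaussian case of (1), suppose that $4^{\ell_0}\ge1+\sum_i\|\phi_i\|^2/S_i^2$, and take $\alpha=4^{-\ell_0}$. There is a set $J$, determined by the design, $S$ and the parameters, with*

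$$|J|\le4\kappa^2\Lambda^2\,\mathrm{df},\qquad J=\emptyset\ \text{ if }\ \max_i\mathrm{lev}_i\le\frac1{4\kappa^2\Lambda^2}, \tag{7}$$

*for which the following holds. For every $F$, $v_1,\dots,v_n$ and $d$, an estimator $T$ constructed only from these and from $(\hat f_d,P_d)$ satisfies*

$$\mathbb E\,|T-\theta(f_d)|^2\le C\,\mathcal R_{\rm lin}(J)\qquad\text{whenever }f_d\in F. \tag{8}$$

*One may replace $\mathcal R_{\rm lin}$ by $\mathcal R$ if $F$ is a centered ellipsoid, such as the unit ball, or if $n=1$ and $F$ is closed, convex and symmetric.*

Here $\Lambda^2\le C(\ell_0+\log(ND))^3$. This is $O(\log^3N)$ when $D$ and $4^{\ell_0}$ are polynomial in $N$. The logarithms enter only (7), and the risk bound has none. The only information about $S$ that the algorithm needs is the crude bound used to choose $\ell_0$.

### Complexity of the algorithm

**PROPOSITION 3.1.** *If the $\phi_i$ are given in orthonormal coordinates of their span, of dimension $q\le N$, then the algorithm of Section 2 uses $O(D\ell_0(N+m)q^2)$ arithmetic operations.*

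Such coordinates can be found from the Gram matrix in $O(N^3)$ operations.

### On the need for a leverage cap

In the generality of Theorem 3.1, the quantity $\Lambda^2$ must grow at least logarithmically.

**PROPOSITION 3.2.** *Let $b\ge1$ be an integer, $N=b2^b$, $D=3$, $k=0$ and $\ell_0=2b$. There are a design, spherically symmetric noise laws, a vector $v$ and weights $w$ with two properties. First, (4) holds with $\sqrt b$ in place of $\Lambda$. Second, for every estimator of $\langle f_1,v\rangle$ there is an $f$ obeying (1) at which its error is at least $2^bs_{A(w)}(v)$ with probability at least $1/4$.*

## 4. Examples

### 4.1. Curves and their stopping scales

Let $H$ be the Sobolev space on $[0,1]$ with $\|g\|^2=\int(g^2+g'^2)$, and let $\phi_x$ represent evaluation at $x$, so that $\|\phi_x\|^2\le2$. Take an interval $Q\ni x$ of length $\ell(Q)$. Comparing $g(x)$ with the $w$-weighted mean of $g$ over $Q$ and applying the Cauchy–Schwarz inequality gives

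$$s_{A(w)}(\phi_x)^2\le\ell(Q)+\Big(\sum_{x_i\in Q}w_i\Big)^{-1}. \tag{9}$$

For the unit ball and a single functional, minimizing over linear estimators gives $\mathcal R_{\rm lin}(\emptyset)=s_{A_S}(v)^2$. Under the assumptions of Theorem 3.2 and the leverage condition in (7), the mean squared error of each coordinate at $x$ is therefore at most $C\ell(Q)$ whenever

$$\ell(Q)\sum_{x_i\in Q}S_i^{-2}\ge1.$$

The scale reached is thus governed by the *total local precision*. Observations of large variance do not obstruct it.

For example, fix $D$, and take $x_i=i/N$ and $k=0$. Suppose that all $S_i\ge N^{-7/20}$, with equality somewhere in every run of $\lceil N^{1/5}\rceil$ consecutive points. The locations of these precise points are unknown, and the other variances are unrestricted. With $\ell(Q)=N^{-3/4}$, (9) shows that all leverages are $O(N^{-1/20})$. For $\ell_0$ a suitable multiple of $\log N$, the pointwise risk is then $O(N^{-3/4})$. The usual rate for this class with unit noise is $N^{-1/2}$.

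To see the effect of outliers, take the same design with $S_i=1$ and $4^{\ell_0}\ge1+N$. Put $\varepsilon=4(N^{-1/4}+(\kappa\Lambda/N)^{1/3})$ and assume $\Lambda\varepsilon\le1$. For $w_i=8/(N\varepsilon^4)$, (9) with $\ell(Q)=\varepsilon^2/2$ gives $s_{A(w)}(\phi_x)\le\varepsilon$, and (4) follows. Theorem 3.1 then gives valid standard errors of order $\varepsilon$.

### 4.2. Linear models with many covariates

Let each response coordinate be linear in $x_i\in\mathbb R^q$, with a coefficient vector of norm at most $\varrho$. Take $H=\mathbb R^q$ and $\phi_i=\varrho x_i$. Then $\mathrm{df}\le q$, and $\varrho$ affects $\ell_0$ only logarithmically.

With Gaussian noise and $k=0$, every contrast is estimated with risk at most $C$ times its generalized least squares variance, computed after deleting at most $4\Lambda^2q$ rows. No row is deleted when all weighted leverages are at most $1/(4\Lambda^2)$. This includes scalar regression with three Gaussian replicates at each design point.

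## 5. Discussion

We end with three limitations.

*The logarithms:* When $\ell_0\asymp\log N$, there is a gap between the sufficient order $\log^3N$ for $\Lambda^2$ and the necessary order $\log N$. The lower bound uses non-Gaussian noise, so a constant might suffice in Theorem 3.2. We have neither optimized the absolute constants nor tested the method numerically.

*The outliers:* They must be independent of the clean noise and of the random labels. Their number enters through (4), and we do not claim that this dependence is optimal for every design.

*The dimension:* In $\mathbb R^D$, $D\ge2$, a rotation-equivariant divergence-free weight with radial eigenvalue $\rho^{-2}$ has tangential eigenvalue $\rho^{-2}(D-3)/(D-1)$. This is why the construction needs $D\ge3$. Our results say nothing about $D=2$ or about nonspherical noise of unknown shape.

## A. Properties of the Weights

Write $a=a_R$, $\omega=\omega_R$ and $\tau=\tau_R$. Since $R/(\rho+R)\le\tau(\rho)\le1$,

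$$0\preceq a(r)\preceq\omega(|r|)I\preceq(\kappa R^2)^{-1}I. \tag{10}$$

**LEMMA A.1.** *Let $\xi,\delta,h\in\mathbb R^3$ with $|\delta|,|h|\le R$, and put $r=\xi-\delta$. Then*

$$\tfrac14\omega(|\xi|)\le\omega(|r|)\le4\omega(|\xi|),\qquad |a(r)(\xi-h)|\le\min\Big\{\frac2{\kappa R},\,4\,\omega(|\xi|)^{1/2}\Big\}. \tag{11}$$

*If $\delta$ is fixed, $\xi$ is spherically symmetric and $\bar w=\mathbb E\,\omega(|\xi|)$, then*

$$\mathbb E\,a(r)\xi=0,\qquad \frac{\bar w}{192}I\preceq\mathbb E\,a(r)\preceq4\bar wI. \tag{12}$$

*Proof.* The lengths $|r|$ and $|\xi|$ differ by at most $R$, so each factor of $\omega$ changes by a factor of at most two. Moreover,

$$|a(r)(\xi-h)|\le\omega(|r|)(|r|+2R)\le\frac2{|r|+\kappa R}\le2\,\omega(|r|)^{1/2}.$$

This proves (11).

Away from the origin, the row-wise divergence of (2) is $[\omega'+2\omega(1-\tau)/\rho]\,u$. It vanishes because

$$-\frac{\rho\,\omega'}{\omega}=\frac\rho{\rho+R}+\frac\rho{\rho+\kappa R}=2(1-\tau).$$

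The field $a$ is locally Lipschitz, also at the origin, since $1-\tau=O(\rho)$. By the divergence theorem, $a(\xi-\delta)\xi$ integrates to zero over each sphere $|\xi|=\text{const}$. It is bounded by (11), so averaging over the radius gives $\mathbb E\,a(r)\xi=0$.

The upper bound in (12) follows from (10) and (11). For the lower bound, take a unit vector $z$. Then

$$z^Ta(r)z\ \ge\ \omega(|r|)\,\frac{R+|r|(z\cdot u)^2}{R+|r|}\ \ge\ \omega(|r|)\,\frac{R^2+(z\cdot r)^2}{(R+|r|)^2}\ \ge\ \frac{\omega(|\xi|)}{48}\,\frac{R^2+(z\cdot\xi)^2}{(R+|\xi|)^2}.$$

The last step uses (11) together with $R^2+(z\cdot\xi)^2\le3(R^2+(z\cdot r)^2)$ and $R+|r|\le2(R+|\xi|)$. Given $|\xi|$, the mean of $(z\cdot\xi)^2$ is $|\xi|^2/3$. Finally, $R^2+|\xi|^2/3\ge(R+|\xi|)^2/4$. ∎

## B. Two Standard Inequalities

*Matrix Chernoff bound.* Let $X_i\succeq0$ be independent random operators on a space of dimension $q$, and let $G\succ0$ be fixed. Put $Y=G+\sum X_i$. If $X_i\preceq\mathbb EY/(8m)$ for all $i$, then

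$$\tfrac12\mathbb EY\preceq Y\preceq2\,\mathbb EY\quad\text{with probability at least }1-2qe^{-m}. \tag{13}$$

This follows from Tropp (2012, Theorem 1.1), after conjugating by $(\mathbb EY)^{-1/2}$ and splitting $G$ into small deterministic summands. We apply it on the span of the $\phi_i$, or on three copies of that span, so $q\le3N$.

*Freedman's inequality* (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded in absolute value by $b$, and has predictable quadratic variation at most $V$. Then its final value exceeds $\sqrt{2Vt}+bt$ in absolute value with probability at most $2e^{-t}$.

## C. Proof of Theorem 3.1

Fix a triple of coordinates. Let $\mathcal F_j$ record which indices have level below $j$, together with their labels and responses. Let $U_j$ be the set of remaining indices, and let $L=U_{\ell_0+1}$.

The fit and the radii $R_i^{(j)}$ at the start of level $j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the labels and noise vectors in $U_j$ are independent, and the noise vectors have their original laws. An index in $U_j$ belongs to $L$ with conditional probability at least $1/2$. It belongs to a given $I_{j,l}$ with a conditional probability $\pi$ satisfying $p_j/2\le m\pi\le2p_j$.

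For $i\notin\mathcal O$, let $\bar w_i^{(j)}$ be the function $R\mapsto\mathbb E\,\omega_R(|\xi_i|)$ evaluated at $R_i^{(j)}$. For $i\in\mathcal O$, let it be zero. These weights are nondecreasing in $j$. Define

$$B_j=I+p_j\sum_{i\in U_j}\bar w_i^{(j)}\phi_i\phi_i^*.$$

Finally, let $\mathcal V$ consist of the $\phi_i$ and an orthonormal basis of their span, so that $|\mathcal V|\le2N$.

### C.1. Analysis of a single level

We drop the index $j$ where possible. Let $e^0$ and $e^+$ be the error $g-f$ before and after the level.

**LEMMA C.1.** *Condition on $\mathcal F_j$ and suppose that*

$$\lambda s_B(\phi_i)\le9R_i\ \text{ and }\ |e^0(\phi_i)|\le R_i\ \text{ for all }i,\qquad \|e^0\|^2\le3+N\lambda^2. \tag{14}$$

*There is an event $\mathcal E_j$ of conditional probability at least $1-36mNe^{-m}$ on which*

$$\tfrac1{16}B\preceq P\preceq17B,\qquad I+p_j\sum_{i\in L}\bar w_i\phi_i\phi_i^*\succeq\tfrac14B, \tag{15}$$

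$$|e^+(v)|\le\tfrac19\lambda\,s_B(v)\quad\text{for all }v\in\mathcal V. \tag{16}$$

*Moreover, conditionally on $\mathcal F_j$ and $P$, each coordinate of $e^+$ obeys (5) with $\mathcal E_j$ and $P$ in place of $\mathcal E$ and $P_d$.*

*Proof.* We have $r_i=\xi_i-e^0(\phi_i)$, so Lemma A.1 applies. For $i\in U_j\setminus\mathcal O$, put $\bar a_i=\mathbb E[a_i\mid\mathcal F_j]$. Define operators on $H^3$ by

$$W_lg=g+m\sum_{i\in I_l}\phi_i\otimes a_ig(\phi_i),\qquad \overline W_lg=g+m\sum_{i\in I_l\setminus\mathcal O}\phi_i\otimes\bar a_ig(\phi_i).$$

*Step 1: spectral bounds.* By (10) and (14), each summand of $P$, $W_l$ or $\overline W_l$, including the factor $m$, is at most

$$\frac{m\,s_B(\phi_i)^2}{\kappa R_i^2}B\preceq\frac{81}{\kappa C_1^2m}B.$$

The same bound holds for the summands of the second operator in (15). In particular, all outliers together contribute at most $B$ to $P$ or $W_l$.

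With the outliers removed, Lemma A.1 places the mean of $P$ between $B/8$ and $8B$. It places the means of $W_l$ and $\overline W_l$ between $B/384$ and $8B$. The second operator in (15) has mean at least $B/2$.

For $C_1\ge500$ we may therefore apply (13) to these $2m+2$ operators. Outside an event of probability at most $24mNe^{-m}$, we obtain (15) and

$$B/768\preceq W_l,\ \overline W_l\preceq17B\qquad(1\le l\le m). \tag{17}$$

The operators $I-\eta P^{-1}W_l$ and $\Gamma_l=I-\eta P^{-1}\overline W_l$ are self-adjoint for the inner product of $\|\cdot\|_P$. By (15) and (17), their spectra lie in $[0,\vartheta]$ for an absolute constant $\vartheta<1$. Also $s_P\le4s_B$, so

$$m\,s_P(\phi_i)/R_i\le36/C_1\le1/4. \tag{18}$$

*Step 2: the initial error is forgotten.* By (3), the errors $e^l=g^l-f$ satisfy

$$e^l=(I-\eta P^{-1}W_l)e^{l-1}+\eta P^{-1}\Big(m\sum_{i\in I_l}\phi_i\otimes a_i\xi_i-f\Big). \tag{19}$$

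Let $\tilde e^l$ solve the same recursion, with the same weights $a_i$, starting from $\tilde e^0=0$. Then $\|e^l-\tilde e^l\|_P\le\vartheta^l\|e^0\|_P$. Since $\bar w_i\le R_i^{-2}$, (14) and (15) give $\|e^0\|_P^2\le17(3+N\lambda^2+N)$. If $C_0$ is large enough in terms of $C_1$, it follows that

$$|e^l(v)-\tilde e^l(v)|\le s_P(v)\qquad(l>m/2,\ v\in H). \tag{20}$$

*Step 3: a martingale representation.* Let $\mathcal G$ be generated by $\mathcal F_j$, all labels, and the responses in $I_0$. The operators $P$ and $\Gamma_l$ are $\mathcal G$-measurable. We now condition on $\mathcal G$, assuming only the bounds of Step 1 for $P$ and the $\overline W_l$.

Define a clipped process, starting from $z^0=0$. For $i\in I_l$, let $h_i$ be the projection of $z^{l-1}(\phi_i)$ onto the centered ball of radius $R_i$. Set

$$\zeta_i=a_i(\xi_i-h_i)+\bar a_ih_i\quad(i\notin\mathcal O),\qquad b_l=-f+m\sum_{i\in I_l\cap\mathcal O}\phi_i\otimes a_i(\xi_i-h_i),$$

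$$z^l=\Gamma_lz^{l-1}+\eta P^{-1}\Big(b_l+m\sum_{i\in I_l\setminus\mathcal O}\phi_i\otimes\zeta_i\Big). \tag{21}$$

If no clipping occurs, (21) coincides with (19), and $z^l=\tilde e^l$.

Reveal the responses one at a time, in batch order. Each $h_i$ is determined by $\mathcal G$ and earlier batches. The identity in (12) says that $a_i(\xi_i-h_i)$ has conditional mean $-\bar a_ih_i$. Hence the $\zeta_i$ are martingale differences, and by (11),

$$|\zeta_i|\le4/R_i,\qquad \mathbb E\big[|\zeta_i|^2\mid\text{past}\big]\le16\bar w_i.$$

By (11) and (18), we also have $|\langle u,b_l\rangle|\le(\sqrt3+\frac12)\|u\|_P\le3\|u\|_P$ for all $u\in H^3$.

Let $v\in H$ be $\mathcal G$-measurable, and let $V\in H^3$ have $v$ in one coordinate and zero in the others. Take constants $c_l\ge0$. Unrolling (21) and using $P^{-1}\Gamma_l^*=\Gamma_lP^{-1}$ gives

$$\sum_lc_l\langle V,z^l\rangle=\sum_l\Big(\langle u_l,b_l\rangle+m\sum_{i\in I_l\setminus\mathcal O}u_l(\phi_i)\cdot\zeta_i\Big),\qquad u_l=\eta\sum_{l'\ge l}c_{l'}\,\Gamma_{l+1}\cdots\Gamma_{l'}P^{-1}V.$$

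The $u_l$ are $\mathcal G$-measurable, and

$$\|u_l\|_P\le s_P(v)\sum_{l'\ge l}c_{l'}\vartheta^{l'-l}. \tag{22}$$

By (18), the martingale increments in batch $l$ are at most $\|u_l\|_P$ in absolute value. By (12), (15) and (17), their conditional variances sum to at most

$$16m^2\sum_{i\in I_l}\bar w_i|u_l(\phi_i)|^2\le Cm\langle u_l,\overline W_lu_l\rangle\le Cm\|u_l\|_P^2.$$

Freedman's inequality shows that, with conditional probability at least $1-2e^{-t}$,

$$\Big|\sum_lc_l\langle V,z^l\rangle\Big|\le3\sum_l\|u_l\|_P+C\Big(mt\sum_l\|u_l\|_P^2\Big)^{1/2}+t\max_l\|u_l\|_P. \tag{23}$$

Neither this constant $C$ nor $\vartheta$ depends on $C_0$ or $C_1$.

*Step 4: conclusion.* First let one $c_l$ equal $1$ and the others $0$, and take $t=m$. Then (22) and (23) give $|\langle V,z^l\rangle|\le Cm\,s_P(v)$. Apply this to all $l$, all three coordinates and all $v\in\mathcal V$. For $C_1$ large, outside an event of probability at most $12mNe^{-m}$,

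$$|z^l(v)|\le\tfrac1{18}\lambda\,s_B(v)\qquad(1\le l\le m,\ v\in\mathcal V). \tag{24}$$

Let $\mathcal E_j$ be the event on which (15), (17) and (24) hold. On it, (14) and (24) show that no clipping occurs. Thus $z^l=\tilde e^l$, and (20) and (24) give (16).

Next take $c_l=2/m$ for $l>m/2$ and $c_l=0$ otherwise. By (22), $\|u_l\|_P\le Cs_P(v)/m$ for every $l$. For $t\ge1$, the right side of (23) is then at most $C(\sqrt t+t/m)s_P(v)$. Together with (20), this proves the last assertion, because $P$ is $\mathcal G$-measurable. ∎

### C.2. Proof of equation (5)

At the first level $e^0=-f$ and $R_i=\lambda\|\phi_i\|$, so (14) holds.

Suppose that (14) and $\mathcal E_{j'}$ hold at all levels $j'\le j$. The weights and the numbers $p_j$ are nondecreasing in the level, and every $U_j$ contains $L$. The second bound in (15) therefore gives $B_{j''}\succeq B_{j'}/4$ whenever $j'\le j$ and $j''\ge j'$. Consequently $I,P^{(1)},\dots,P^{(j)}$ are all bounded by both $68B_j$ and $68B_{j+1}$. Hence

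$$R_i^{(j+1)}\ge\tfrac19\lambda\max\{s_{B_j}(\phi_i),s_{B_{j+1}}(\phi_i)\}.$$

Together with (16), this gives the first two conditions in (14) at level $j+1$. The coordinates of every fit lie in the span of the $\phi_i$. Applying (16) to the orthonormal basis gives $\|e^+\|^2\le3+N\lambda^2$, which is the third condition.

Let $\mathcal E$ be the event that (14) and $\mathcal E_j$ hold at every level for every triple. Condition (14) is $\mathcal F_j$-measurable. Summing over the first level at which a failure occurs gives

$$\mathbb P(\mathcal E^c)\le72\,mND\ell_0\,e^{-m}\le\alpha$$

for $C_0$ large. Lemma C.1 at the last level now gives (5).

### C.3. Proof of equation (6)

Let $w$ be admissible and $A=A(w)$. By (4), $w_i\phi_i\phi_i^*\preceq A/(\kappa\Lambda^2)$. The outliers therefore contribute at most $A/2$ to $A$, and the operator

$$Y=\tfrac12I+\sum_{i\in L\setminus\mathcal O}w_i\phi_i\phi_i^*$$

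has mean at least $A/4$. Since $\Lambda^2\ge32m$, (13) gives $Y\succeq A/8$ for every triple, with probability at least $1-\alpha$. We work on this event and on $\mathcal E$.

Put $\gamma_j=2^{\ell_0+1-j}\ge1$. We claim that

$$R_i^{(j)}\le\gamma_j\Lambda s_i\quad\text{for all }i. \tag{25}$$

For $j=1$ this follows from $\|\phi_i\|\le2^{\ell_0}s_i$. Suppose that it holds at level $j$. For $i\notin\mathcal O$, the definition of $\sigma_i$ and (4) give

$$\bar w_i^{(j)}\ge\frac1{2(2\sigma_i+R_i^{(j)})(2\sigma_i+\kappa R_i^{(j)})}\ge\frac{w_i}{8\gamma_j^2}.$$

Therefore

$$P^{(j)}\succeq\frac{B_j}{16}\succeq\frac{p_j}{128\gamma_j^2}Y\succeq\frac{p_j}{1024\gamma_j^2}A. \tag{26}$$

For $j\le\ell_0$ we obtain $R_i^{(j+1)}\le32\sqrt{2\ell_0}\,\lambda\gamma_js_i\le\frac12\gamma_j\Lambda s_i$, which proves (25) by induction. At the last level $\gamma_j=1$ and $p_j=1/2$, so (26) is (6). ∎

## D. Proof of Theorem 3.2

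*Choice of $J$.* Take $\sigma_i=S_i$. All weights $w_i\le S_i^{-2}$ satisfy $A(w)\preceq A_S\preceq4^{\ell_0}I$.

If the leverage condition in (7) holds, take $w_i=S_i^{-2}/4$ and $J=\emptyset$. Then $s_i\le2S_i\sqrt{\mathrm{lev}_i}\le S_i/(\kappa\Lambda)$, so $w$ is admissible.

Otherwise, consider the map sending $w$ to the right side of the first inequality in (4). It is a continuous map of $\prod_i[0,S_i^{-2}]$ into itself. It therefore has a fixed point $w$, which is admissible. Put $J=\{i:\kappa\Lambda s_i>S_i\}$. Then $w_i\ge S_i^{-2}/4$ outside $J$, and $w_is_i^2\ge1/(4\kappa^2\Lambda^2)$ on $J$. The bound on $|J|$ follows from

$$\sum_iw_is_i^2=\operatorname{tr}\big(I-A(w)^{-1}\big)\le\operatorname{tr}\big(I-A_S^{-1}\big)=\mathrm{df}.$$

In both cases $A(w)\succeq A_J/4$, where $A_J=I+\sum_{i\notin J}S_i^{-2}\phi_i\phi_i^*$. By Theorem 3.1(b), the event $\mathcal E'=\{P_d\succeq A_J/8192\}$ has probability at least $1-2\alpha$.

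*The estimator.* For vectors $v'_1,\dots,v'_n$ in the span of the $\phi_i$, define

$$\Psi(v';P)=\sup_{g\in F}\sum_\nu\langle g,v_\nu-v'_\nu\rangle^2+\sum_\nu s_P(v'_\nu)^2.$$

This function is strictly convex and coercive in $v'$. Let $\hat v$ minimize $\Psi(\cdot\,;P_d)$. Let $T$ be the projection of $(\langle\hat f_d,\hat v_\nu\rangle)_\nu$ onto the centered ball of radius $M=\sup_{g\in F}|\theta(g)|$. The projection does not increase the loss, and it bounds the loss by $4M^2$.

The vector $\hat v$ is a function of $P_d$. Integrating (5) over $t$ gives

$$\mathbb E\big[1_{\mathcal E}\,|T-\theta(f_d)|^2\mid P_d\big]\le C\,\Psi(\hat v;P_d). \tag{27}$$

*Comparison with the oracle.* Consider a linear oracle estimator with coefficients $G_{\nu i}$, $i\notin J$, and put $v'_\nu=\sum_iG_{\nu i}\phi_i$. Its worst squared bias is the first term of $\Psi(v';A_J)$. Its total variance is $\sum_{\nu,i}G_{\nu i}^2S_i^2$, which bounds the second term by the Cauchy–Schwarz inequality. Hence

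$$\min_{v'}\Psi(v';A_J)\le\mathcal R_{\rm lin}(J).$$

On $\mathcal E'$, the right side of (27) is therefore at most $C\,\mathcal R_{\rm lin}(J)$.

Finally, $F$ lies in the unit ball and $\|v'_\nu\|\le2^{\ell_0}s_{A_J}(v'_\nu)$. The triangle inequality gives $M^2\le2\cdot4^{\ell_0}\Psi(v';A_J)$ for every $v'$. The complement of $\mathcal E\cap\mathcal E'$ thus contributes at most $12\alpha M^2\le24\,\mathcal R_{\rm lin}(J)$ to the risk. This proves (8).

*Nonlinear oracles.* After projection onto the span of the $\phi_i$ and the $v_\nu$, the oracle faces a finite-dimensional Gaussian linear model. Two published results apply to such models. For a single linear functional over a closed, convex, symmetric set, $\mathcal R_{\rm lin}\le\frac54\mathcal R$ (Donoho, 1994). For a quadratic loss over a centered ellipsoid, $\mathcal R_{\rm lin}\le4\mathcal R$ (Pathak et al., 2024). The latter extends from definite to semidefinite losses by continuity, since the parameter set is bounded. ∎

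## E. Proofs of Propositions 3.1 and 3.2

For Proposition 3.1, fix a triple and a level. Forming and inverting $P^{(j)}$ and updating all radii costs $O(Nq^2)$. The $m$ iterations cost $O(Nq+mq^2)$. There are $O(D\ell_0)$ pairs of a triple and a level. ∎

For Proposition 3.2, let $q=2^b$ and $H=\mathbb R^q$. The design repeats each standard basis vector $b$ times, forming $q$ blocks. Each noise vector is zero with probability $1/2$, and is otherwise $N(0,K^2I)$ with $K$ large. Thus we may take $\sigma_i=0$.

The weights $w_i=(q^4-1)/b$ give $A(w)=q^4I=4^{\ell_0}I$, and they satisfy (4) with $\sqrt b$ in place of $\Lambda$. For $v=(1,\dots,1)$ we have $s_{A(w)}(v)=q^{-3/2}$.

Let $f_2=f_3=0$, and give $f_1$ independent uniform entries $\pm q^{-1/2}$. With probability $1-(1-1/q)^q\ge1-1/e$, some block has no exact observation. Reveal to the estimator which observations are exact, and all signs except the one in the first such block.

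The two remaining values of $\langle f_1,v\rangle$ differ by $2q^{-1/2}$. The total variation distance between the corresponding laws of the data tends to zero as $K\to\infty$. For large $K$, the error is therefore at least $q^{-1/2}=2^bs_{A(w)}(v)$ with probability at least $1/4$ under the prior. The same bound then holds for some fixed $f$. ∎

## References

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *J. Mach. Learn. Res. 3*, 397–422.

Baraud, Y. and G. Maillard (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist. 10*, 1224–1233.

Carroll, R. J. and D. B. H. Cline (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika 75*, 35–43.

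Chichignoud, M. and J. Lederer (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli 20*, 1560–1599.

Chierichetti, F., A. Dasgupta, R. Kumar, and S. Lattanzi (2014). Learning entangled single-sample Gaussians. In *SODA*.

Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. In *ITCS*.

Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and G. Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*. arXiv:2312.02417.

Diakonikolas, I., D. M. Kane, S. Liu, and T. Pittas (2025). Entangled mean estimation in high-dimensions. arXiv:2501.05425.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist. 22*, 238–270.

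Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab. 3*, 100–118.

Han, Y., A. Shetty, and J. Shkrob (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Krasker, W. S. and R. E. Welsch (1982). Efficient bounded-influence regression estimation. *J. Amer. Statist. Assoc. 77*, 595–604.

Lerman, G., J. McQuown, A. Blais, B. D. Dynlacht, G. Chen, and B. Mishra (2007). Functional genomics via multiscale analysis: application to gene expression and ChIP-on-chip data. *Bioinformatics 23*, 314–320.

Lerman, G., J. McQuown, and B. Mishra (n.d.). Multiscale robust regression, multiscale influence analysis and application to edge detection. Manuscript.

Maleki, A., S. Sen, S. Balakrishnan, et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

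Pathak, R., M. J. Wainwright, and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist. 52*.

Pensia, A., V. Jog, and P.-L. Loh (2022). Estimating location parameters in sample-heterogeneous distributions. *Inf. Inference 11*.

Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim. 30*, 838–855.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica 55*, 875–891.

Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré Anal. Non Linéaire 35*, 1209–1234.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist. 9*, 1135–1151.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math. 12*, 389–434.
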